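# Minimax separation rates, up to logarithms, for clustering extremal dependence structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** How different must angular measures be before random vectors can be grouped by their extremal dependence? We consider $n$ vectors of dimension $p$ with unknown margins, each observed $T$ times, where $\log n\le T/\log T$. The vectors form a fixed number of groups of comparable size. Above a radial threshold $r$, each angular distribution is within $O(r^{-\rho})$ of its limit in total variation. For $\rho\le1$ and independent vectors, the smallest Wasserstein–Aitchison separation that permits exact recovery is, up to powers of $\log T$,
$$
(\log n/T)^{\rho/(1+2\rho)}+(nT)^{-1/(p-1)} .
$$
Under arbitrary dependence between the vectors, the second term becomes $T^{-1/(p-1)}$. Given the number of groups, a rank-based polynomial-time procedure attains these rates without knowing $\rho$. The restriction $\rho\le1$ cannot be removed. The number of groups can be learned when the bias bound is known, but it has no consistent estimator under regular variation alone.

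**Keywords:** Aitchison coordinate, Angular measure, Exact recovery, Minimax rate, Threshold selection, Wasserstein distance

## 1 Introduction

Catchments, weather stations and markets are often grouped according to the way in which their variables become extreme together. Each unit supplies only a few extreme observations, and these follow the limiting dependence structure only approximately. Lowering the threshold gives more data but can make units of the same group look different. It is therefore important to know which differences between groups can be detected at all, and by which method.

Bernard et al. (2013) clustered locations by the dependence between their maxima. Later work compares whole random vectors: Vignotto et al. (2021) use a Kullback–Leibler divergence on a partition of the tail region, and O'Toole et al. (2025) use fitted conditional extremes models. Gasser et al. (2026) proposed the 1-Wasserstein distance between angular measures in Aitchison coordinates. They proved consistency of a projected version of their method, for a fixed collection of vectors and a known number of groups. Their theorem gives no rate. They left open the data-driven choice of vector-specific thresholds, the selection of the number of groups, and serial dependence.

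Optimality theory for extremes has concentrated on estimation. Hall and Welsh (1984) treated the tail index, and Drees and Huang (1998) the stable tail dependence function. Zhang et al. (2023) obtained minimax Wasserstein rates for the angular measure of a linear factor model. Clémençon et al. (2023) proved concentration bounds for the empirical angular measure.

Outside extreme-value theory, Kumar et al. (2025) found the near-optimal sample complexity of clustering distributions on a finite set when the members of a group are identical. Clustering can then be much cheaper than estimation, because coincidences between samples are informative. Canonne et al. (2022) showed how this advantage shrinks, in two-sample testing, when equality is only approximate. Extremes pose a different problem: all thresholds are available at once, and the approximation error vanishes as the threshold rises.

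We determine the minimax separation for the clustering problem of Gasser et al. (2026), up to powers of $\log T$. We assume a fixed number of groups of comparable size and a total variation bias of order $r^{-\rho}$, with $\rho\le1$. The optimal procedure learns a few test functions from all vectors jointly, using low thresholds for fine angular scales. It then evaluates them on each vector at a threshold chosen from the data.

The main difficulty is the lower bound. We build two random configurations with different partitions whose moments agree at all observable thresholds simultaneously. The construction needs a bias of order $1/r$, and we show that its conclusion can fail for every $\rho>1$. Finally, we show that the number of groups cannot be selected consistently without information on the bias.

## 2 Methods

### 2.1 Statistical framework

We observe $X_{i,t}\in\mathbb R^p$ for $i=1,\dots,n$ and $t=1,\dots,T$, where $p\ge2$. The arrays $(X_{1,t},\dots,X_{n,t})$ are independent and identically distributed over $t$. The marginal distribution functions $F_i^{(j)}$ are continuous and unknown. We consider two sampling models.

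- In the *independent model*, the $n$ vectors are independent, and we put $n_*=n$.
- In the *unrestricted model*, they may depend on each other in any way, and we put $n_*=1$.

Let $d=p-1$. For a generic observation of vector $i$, define
$$
Z^{(j)}=\frac1{1-F_i^{(j)}(X_i^{(j)})},\qquad R=\sum_{j=1}^pZ^{(j)},\qquad \Theta=Z/R .
$$
The Aitchison coordinates $a=\mathcal A(\Theta)\in\mathbb R^d$ are the coordinates, in an orthonormal basis, of the orthogonal projection of $\log Z$ onto the hyperplane of zero-sum vectors. Since $Z$ has standard Pareto margins,
$$
\|a\|_2\le\sqrt p\,\log R,\qquad 1/r\le\operatorname{pr}(R>r)\le p^2/r\quad(r\ge1). \tag{1}
$$

Let $H_{i,r}$ be the law of $\Theta$ given $R>r$. Its limit as $r\to\infty$ is the angular measure $H_i$, and $G_i=\mathcal A_\#H_i$. We write $\nu f=\int f\,d\nu$, and $\|\nu\|$ for the total mass of $|\nu|$. The Wasserstein–Aitchison distance is
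$$
W_1(G_i,G_l)=\sup\{G_if-G_lf:\ f\text{ is 1-Lipschitz}\}.
$$

### 2.2 Empirical angular measures

Put $m=\lfloor T/3\rfloor$ and $\ell=\log(nT)$, and take three disjoint sets of $m$ time points. The first part of the data estimates the margins. For an observation $x$ of vector $i$ outside that part, let
$$
\widehat Z^{(j)}=\frac{m+1}{1+\#\{t\text{ in the first part}:X_{i,t}^{(j)}>x^{(j)}\}},
$$
and compute $\widehat R$ and $\widehat a$ from $\widehat Z$. These quantities depend only on the ranks.

Let $w(x)=\min\{1,\max(0,\log_2x)\}$. Summing over the second part, define
$$
\widehat G_{i,r}=\frac{\sum_tw(\widehat R_{i,t}/r)\,\delta_{\widehat a_{i,t}}}{\sum_tw(\widehat R_{i,t}/r)},
$$
with $0/0=0$. The same formula on the third part defines $\widehat G'_{i,r}$.

Let $M$ be the smallest power of two with $M\ge2\sqrt p\log T$. The candidate thresholds, effective sample sizes and noise levels are
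$$
\mathcal R=\{1,2,4,\dots\}\cap[1,m/(C_0\ell)],\qquad k_r=m/r,\qquad s(r)=M\sqrt{\ell/k_r}.
$$
The constant $C_0$, and the constant $C_1$ below, depend only on $p$. They are fixed in Section S1.

### 2.3 Test functions in Aitchison coordinates

Let $\Lambda(x)=\prod_{j=1}^d(1-|x_j|)_+$. For each scale $h$ in $\mathcal H=\{M,M/2,M/4,\dots\}\cap[T^{-1/2},M]$, put $\mathcal Z_h=\{z\in\mathbb Z^d:\|hz\|_\infty\le2M\}$ and
$$
\mathcal F_h=\Big\{a\mapsto h\sum_{z\in\mathcal Z_h}\theta_z\Lambda(a/h-z):\ |\theta_z|\le1\Big\}.
$$
Every $f\in\mathcal F_h$ is bounded by $h$ and is $2\sqrt d$-Lipschitz. Also $|\mathcal Z_h|\le(5M/h)^d$.

For a set $S$ of vectors, the dispersion of $f$ at threshold $r$ is
$$
\widehat V_{S,r}(f)=\frac1n\sum_{i\in S}\Big|\widehat G_{i,r}f-\frac1{|S|}\sum_{l\in S}\widehat G_{l,r}f\Big| .
$$
Maximizing it over $\mathcal F_h$ means maximizing $\|A\theta\|_1$ over $\|\theta\|_\infty\le1$, for an explicit matrix $A$. Alon and Naor (2006) give a deterministic polynomial-time algorithm that attains at least a fraction $c_0$ of this maximum, where $c_0>0$ is an absolute constant. We denote its output by $\widehat f_{S,h,r}$. The same matrix norm was used for community detection by Guédon and Vershynin (2016).

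### 2.4 Threshold selection and clustering

Each vector receives its own threshold, by the method of Lepski (1990). Given $f$, let $\widehat r_i(f)$ be the smallest $r\in\mathcal R$ such that
$$
|\widehat G'_{i,r}f-\widehat G'_{i,r'}f|\le4C_1s(r')\qquad\text{for all }r'\in\mathcal R\text{ with }r'\ge r .
$$
The *score* of vector $i$ is $y_i(f)=\widehat G'_{i,\widehat r_i(f)}f$.

The clustering starts from the single block $\{1,\dots,n\}$ and repeats two steps until there are $K$ blocks.

1. For every current block $S$, every $h\in\mathcal H$ and every $r\in\mathcal R$, sort the scores $y_i(\widehat f_{S,h,r})$, $i\in S$.
2. Find the widest gap between consecutive scores in all these lists, and cut the corresponding block at that gap.

The result is denoted by $\widehat{\mathcal P}$. For fixed $p$, the running time is polynomial in $n$ and $T$.

## 3 Optimality of Clustering Procedures

**Assumption 1.** For every $i$ and every $r\ge1$, $\ \|H_{i,r}-H_i\|\le Br^{-\rho}$.

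This second-order condition is in the spirit of the $L^1$ condition of Einmahl and Segers (2009). It requires no density or smoothness, and it implies that $H_i$ is concentrated on the open simplex.

**Assumption 2.** The latent partition $\mathcal P$ has $K$ groups, each with at least $\alpha n$ members. Within a group $H_i=H_l$, and between groups $W_1(G_i,G_l)\ge\Delta$.

Vectors in the same group may have different copulas. The parameters $p$, $K\ge2$, $\alpha>0$, $\rho>0$ and $B$ are fixed, and $c,C$ denote positive constants depending only on them. Throughout, $T$ is sufficiently large and $\log n\le T/\log T$. We put
$$
\beta=\frac{\rho}{1+2\rho}.
$$
The *minimax separation* $\Delta^*(n,T)$ is the infimum of those $\Delta$ for which some procedure returns $\mathcal P$ with probability at least $3/4$ under every configuration satisfying Assumptions 1 and 2.

**Lemma 1** (Separation at a single scale). *Under Assumption 1, suppose that $W_1(G_i,G_l)\ge\Delta\ge CT^{-\beta}$. Then there are $h\in\mathcal H$ and $f\in\mathcal F_h$ such that*
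$$
G_if-G_lf\ge\delta:=c\Delta/\log T .
$$

**Theorem 1** (Exact recovery with data-driven thresholds). *Let $\rho>0$, and let Assumptions 1 and 2 hold with*
$$
\Delta\ge C(\log T)^2\Big[\Big\{\frac{\log(nT)}T\Big\}^{\beta}+(n_*T)^{-1/d}\Big]. \tag{2}
$$
*Then $\operatorname{pr}(\widehat{\mathcal P}=\mathcal P)\ge1-1/(nT)$.*

The procedure does not use $\rho$, $B$, $\alpha$, $\Delta$ or the sampling model.

**Theorem 2** (Lower bounds). *Let $n\ge2K$, $\alpha\le1/(4K)$ and $B\ge B_0$, where $B_0$ depends only on $p$ and $\rho$. The following hold even if the margins are known.*

*(i) For every $\rho>0$, $\ \Delta^*(n,T)\ge c(\log n/T)^\beta$.*

*(ii) For $0<\rho\le1$, $\ \Delta^*(n,T)\ge c(\log T)^{-7}(n_*T)^{-1/d}$.*

Under the conditions of Theorem 2 with $\rho\le1$, we thus have, up to powers of $\log T$,
$$
\Delta^*(n,T)\approx\Big(\frac{\log n}T\Big)^{\rho/(1+2\rho)}+(n_*T)^{-1/(p-1)}. \tag{3}
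$$

The dimension does not affect this rate when $p\le3+1/\rho$. In the independent model, it also has no effect once $n\ge T^{d\beta-1}$.

For comparison, the consistency proof of Gasser et al. (2026) estimates each angular measure separately at one threshold. For $d\ge3$, balancing the bias $r^{-\rho}$ with the usual sampling error $(T/r)^{-1/d}$ (Fournier and Guillin 2015) gives the order $T^{-\rho/(1+d\rho)}$. With $\rho=1$ and $n$ fixed, this is $T^{-1/4}$ for $p=4$, whereas (3) gives $T^{-1/3}$.

The next result shows that the range of $\rho$ in Theorem 2(ii) is exact.

**Theorem 3** (Transition at $\rho=1$). *Let $n$ be fixed, $\rho>1$ and $d>2+1/\rho$. There is $\varepsilon>0$ such that $\Delta^*(n,T)\le T^{-1/d-\varepsilon}$ for all large $T$, in both sampling models.*

The intuition is as follows. Divide the angular space into about $T$ cells. Among the $T/r$ exceedances of a threshold $r$, a fraction of about $1/r$ share a cell with another exceedance. A bias of order $r^{-\rho}$ is large enough to imitate these coincidences precisely when $\rho\le1$.

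Theorems 1–3 also hold when separation is measured by the Euclidean Wasserstein distance on the simplex. Indeed, $\mathcal A^{-1}$ is Lipschitz, and the measures in our lower bounds live on a fixed compact set on which $\mathcal A$ is Lipschitz.

Geometric mixing costs only logarithms. Suppose that the array is stationary in $t$, with absolute regularity coefficient at most $Ce^{-cq}$ at lag $q$. Keep one time point in every $\lceil(\log T)^2\rceil$. The retained data are within total variation distance $CTe^{-c(\log T)^2}$ of an independent sample (Yu 1994). Theorem 1 then applies to the reduced sample size, with this additional error probability.

## 4 Unknown Number of Groups

**Theorem 4** (Selection of the number of groups).

*(i) If $\rho$ and $B$ are known, the procedure has a stopping rule that does not use $K$ and for which Theorem 1 remains valid.*

*(ii) Let $0<\rho_0<\rho$, $\beta_0=\rho_0/(1+2\rho_0)$, $n\ge2(K+1)$ and $\alpha\le1/\{4(K+1)\}$, and let $B$ be sufficiently large. There are two configurations satisfying Assumptions 1 and 2:*

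- *one with $K$ groups, exponent $\rho_0$ and separation $c$;*
- *one with $K+1$ groups, exponent $\rho$ and separation $c(n_*T)^{-\beta_0}$.*

*Every estimator of the number of groups errs with probability greater than $1/4$ under one of them.*

*(iii) Fix $n>K$. Consider all configurations of independent vectors with $K$ or $K+1$ distinct angular measures, such that each $H_i$ has compact support in the open simplex and $\|H_{i,r}-H_i\|\to0$. No estimator of the number of groups is consistent at all of them.*

For fixed $n$ and $\beta_0<1/d$, the separation in (ii) exceeds the right-hand side of (2) by a power of $T$. In that case one can adapt to the bias exponent or to the number of groups at a logarithmic cost, but not to both. Part (iii) applies in particular to the average silhouette width. The assumption that $K$ is known in the theorem of Gasser et al. (2026) therefore cannot simply be dropped.

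The proofs are given in the Supplementary Material.

## 5 Conclusion

For a total variation bias of order $r^{-\rho}$ with $\rho\le1$, and groups of comparable size, equation (3) describes the resolution at which extremal dependence structures can be clustered. Unknown margins, an unknown bias exponent and polynomial running time together cost at most powers of $\log T$. An unknown number of groups is different, since it cannot be handled without information on the bias.

Several questions remain open. We have not determined the logarithmic factors, nor the exact exponent for $\rho>1$ when the second term of (2) dominates. Groups of very unequal size are not covered. Finally, the procedure was designed for its rate, and we have not studied its behaviour in small samples.

# Supplementary Material

## S1 Recovery of the latent partition

**Proof of Lemma 1.** By (1) and Assumption 1, for every $r\ge1$,
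$$
G_i(\|a\|_2>x)\le Br^{-\rho}+p^2re^{-x/\sqrt p}.
$$
Take $r=e^{x/(2\sqrt p)}$ and integrate over $x\ge M$. This gives
$$
\int(\|a\|_2-M)_+\,dG_i\le CT^{-\min(\rho,1)}\le CT^{-\beta}.
$$

Choose a 1-Lipschitz $g$ with $g(0)=0$ and $(G_i-G_l)g\ge\Delta$. Let $\tilde g$ be $g$ clipped at $\pm(2M-\|a\|_2)_+$. This function is 1-Lipschitz, is bounded by $M$, and vanishes for $\|a\|_2\ge2M$. Moreover, $|g-\tilde g|\le2(\|a\|_2-M)_+$.

Let $I_h$ denote multilinear interpolation on the grid $h\mathbb Z^d$. Then $\|I_h\tilde g-\tilde g\|_\infty\le\sqrt d\,h$. It follows that $I_M\tilde g\in\mathcal F_M$, and that $I_h\tilde g-I_{2h}\tilde g\in2\sqrt d\,\mathcal F_h$ for $h<M$. These $O(\log T)$ functions, indexed by $h\in\mathcal H$, sum to $\tilde g$ up to a uniform error $CT^{-1/2}$. Their integrals against $G_i-G_l$ therefore sum to at least $\Delta-CT^{-\beta}\ge\Delta/2$, and one of them gives the claim. ∎

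In the next two lemmas, $C$ depends only on $p$. For a new observation of vector $i$, define
$$
\mu_{i,r}f=r\,\mathbb E\{w(\widehat R/r)f(\widehat a)\mid\text{first part}\},\qquad \widetilde G_{i,r}=\mu_{i,r}/\mu_{i,r}1 .
$$

**Lemma 2** (Effect of the ranks). *Let $C_0$ be sufficiently large. There is an event $\Omega$, determined by the first part and of probability at least $1-(nT)^{-2}$, on which*
$$
1/4\le\mu_{i,r}1\le2p^2,\qquad|\widetilde G_{i,r}f-G_if|\le Bhr^{-\rho}+Cs(r)
$$
*for all $i$, $r\in\mathcal R$, $h\in\mathcal H$ and $f\in\mathcal F_h$.*

**Proof.** Apply Bernstein's inequality to each uniform empirical distribution function at the points $1/m,2/m,\dots,1$, and use monotonicity between them. This gives an event $\Omega$ of the required probability on which, for all $i$, all $j$ and all values of the new observation,
$$
\Big|\frac1{\widehat Z^{(j)}}-\frac1{Z^{(j)}}\Big|\le C\Big(\sqrt{\frac{\ell}{mZ^{(j)}}}+\frac\ell m\Big).
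$$
Let $V=\min_j1/Z^{(j)}$, whose density is at most $p$. If $V\ge C'\ell/m$ with $C'$ large, then
$$
e:=\max_j|\log\widehat Z^{(j)}-\log Z^{(j)}|\le C\sqrt{\ell/(mV)}\le\log2 .
$$
In that case $|\log\widehat R-\log R|\le e$ and $\|\widehat a-a\|_2\le\sqrt p\,e$. Moreover, $w(\widehat R/r)$ and $w(R/r)$ both vanish unless $V<2p/r$.

Put $\mu^\circ f=r\,\mathbb E\{w(R/r)f(a)\}$. For bounded $2\sqrt d$-Lipschitz $f$, we obtain
$$
|\mu_{i,r}f-\mu^\circ f|\le C(1+\|f\|_\infty)\,r\Big(\frac\ell m+\int_0^{2p/r}\sqrt{\frac{\ell}{mv}}\,dv\Big)\le C(1+\|f\|_\infty)\sqrt{\frac\ell{k_r}} .
$$
By (1), $1/2\le\mu^\circ1\le p^2$. Since $k_r\ge C_0\ell$, taking $f=1$ proves the first claim.

Next, $w(R/r)=\int_0^1\mathbb 1\{R>2^ur\}\,du$. Hence $\mu^\circ/\mu^\circ1$ is a mixture of the laws $\mathcal A_\#H_{i,r'}$ with $r'\ge r$, and it is within $Br^{-\rho}$ of $G_i$ in total variation. The second claim follows because $|f|\le h\le M$. ∎

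**Lemma 3** (Sampling error). *Condition on a first part belonging to $\Omega$, and fix $r\in\mathcal R$ and $h\in\mathcal H$.*

*(i) There is $C_1=C_1(p)$ such that, for each fixed $i$ and $f\in\mathcal F_h$, with probability at least $1-(nT)^{-4}$,*
$$
|\widehat G'_{i,r}f-G_if|\le BMr^{-\rho}+C_1s(r).
$$

*(ii) With probability at least $1-(nT)^{-3}$,*
$$
E_{h,r}:=\sup_{f\in\mathcal F_h}\frac1n\sum_{i=1}^n|\widehat G_{i,r}f-G_if|\le Bhr^{-\rho}+Cs(r)+Ch\sqrt{\frac{|\mathcal Z_h|}{n_*k_r}} .
$$

**Proof.** Write $\mu_i=\mu_{i,r}$ and $\widehat\mu_if=k_r^{-1}\sum_tw(\widehat R_{i,t}/r)f(\widehat a_{i,t})$, with the sum over the relevant part. For $|f|\le h$, Lemma 2 gives
$$
|\widehat G_{i,r}f-\widetilde G_{i,r}f|\le4|(\widehat\mu_i-\mu_i)f|+4h|(\widehat\mu_i-\mu_i)1|, \tag{S1}
$$
and likewise for $\widehat G'_{i,r}$. The summands of $k_r\widehat\mu_if$ are independent and bounded by $h$, and their variances sum to at most $2p^2h^2k_r$. By Bernstein's inequality, with probability at least $1-2e^{-x}$,
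$$
|(\widehat\mu_i-\mu_i)f|\le Ch\big(\sqrt{x/k_r}+x/k_r\big). \tag{S2}
$$
Taking $x=5\ell$ and using Lemma 2 proves (i). The same choice bounds the last term of (S1) by $Cs(r)$ for all $i$ simultaneously.

For (ii), we may assume that $|\mathcal Z_h|\le n_*k_r$, since $E_{h,r}\le2h$. The supremum of $n^{-1}\sum_i|(\widehat\mu_i-\mu_i)f|$ over $\mathcal F_h$ equals the maximum of
$$
\frac1n\sum_{i=1}^n\epsilon_i(\widehat\mu_i-\mu_i)f
$$
over signs $\epsilon\in\{-1,1\}^n$ and coefficients $\theta\in\{-1,1\}^{\mathcal Z_h}$.

In the independent model, each such average satisfies (S2) with $nk_r$ in place of $k_r$. A union bound with $x=(n+|\mathcal Z_h|)\log2+5\ell$ gives the claim. In the unrestricted model, apply (S2) to each $i$ and $\theta$ with $x=|\mathcal Z_h|\log2+5\ell$. ∎

**Proof of Theorem 1.** By (2), Lemma 1 applies, and
$$
\delta/M\ge C'\{(\ell/T)^\beta+(n_*T)^{-1/d}\}, \tag{S3}
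$$
where $C'$ can be made as large as we wish.

*Step 1: A good event.* Consider the functions $\widehat f_{S,h,r}$ for which $S$ is a union of true groups. There are at most $C(\log T)^2$ of them, and they are determined by the first two parts of the data. With probability at least $1-1/(nT)$, the following hold together: the event $\Omega$; Lemma 3(ii) for all $h$ and $r$; and Lemma 3(i) for all these functions, all vectors and all thresholds. We work on this event.

*Step 2: Accuracy of the scores.* Let $r^\circ$ be the smallest power of two, at least 1, with $BMr^{-\rho}\le C_1s(r)$. It has order $(T/\ell)^{1/(1+2\rho)}$, so it belongs to $\mathcal R$ for large $T$.

Let $f$ be a function from Step 1. For all $r'\ge r^\circ$ in $\mathcal R$, we have $|\widehat G'_{i,r'}f-G_if|\le2C_1s(r')$. Hence $r^\circ$ satisfies the condition that defines $\widehat r_i(f)$, and $\widehat r_i(f)\le r^\circ$. Using that condition with $r'=r^\circ$ gives
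$$
|y_i(f)-G_if|\le\eta:=6C_1s(r^\circ)\le CM(\ell/T)^\beta. \tag{S4}
$$
In particular, a cut at a gap wider than $2\eta$ never splits a true group.

*Step 3: A suitable scale and threshold.* Let $S$ be a union of at least two groups. Lemma 1 gives $h$ and $f^*\in\mathcal F_h$ whose integrals under two of these groups differ by at least $\delta$. Since $|f^*|\le h$, we have $\delta/2\le h\le M$.

Put $\kappa=c_0\alpha/8$. Let $r$ be the smallest power of two, at least 1, with $Bhr^{-\rho}\le\kappa\delta/3$. Then $r\le C(h/\delta)^{1/\rho}$. Since $2+1/\rho=1/\beta$,
$$
\frac{s(r)^2}{\delta^2}\le C\Big(\frac M\delta\Big)^{1/\beta}\frac\ell T \tag{S5}
$$
and
$$
\frac{h^2|\mathcal Z_h|}{\delta^2n_*k_r}\le C\,\frac{(h/\delta)^{1/\beta}(M/h)^d}{n_*T}\le C\,\frac{(M/\delta)^d+(M/\delta)^{1/\beta}}{n_*T}.
$$
The last inequality holds because the middle expression is monotone in $h\in[\delta/2,M]$.

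By (S3), both right-hand sides are as small as we wish. Since $\delta\le2M$, (S5) also gives $k_r\ge C_0\ell$, so $r\in\mathcal R$. Lemma 3(ii) now yields $E_{h,r}\le\kappa\delta$.

*Step 4: Existence of a wide gap.* Define $V_S$ like $\widehat V_{S,r}$, with $G_i$ in place of $\widehat G_{i,r}$. Then $V_S(f^*)\ge\alpha\delta$, and $|V_S-\widehat V_{S,r}|\le2E_{h,r}$ on $\mathcal F_h$. Consequently,
$$
V_S(\widehat f_{S,h,r})\ge c_0(\alpha\delta-2\kappa\delta)-2\kappa\delta\ge c_0\alpha\delta/2 .
$$
The numbers $G_i\widehat f_{S,h,r}$, $i\in S$, thus have range at least $c_0\alpha\delta/2$, and they take at most $K$ values. By (S4), the scores have a gap of width at least $c_0\alpha\delta/(2K)-2\eta$. By (S3), this exceeds $2\eta$.

*Step 5: Induction.* Suppose that all current blocks are unions of true groups and that there are fewer than $K$ of them. By Step 4, the widest gap exceeds $2\eta$. By Step 2, the new blocks are again unions of true groups. After $K-1$ cuts, the partition is $\mathcal P$. ∎

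## S2 Construction of extremal dependence structures

Lower bounds must respect the marginal constraints on an angular measure. We remove these constraints by working modulo one, as in the shuffles of Mikusiński et al. (1992).

Let $\mathbb T=[0,1)^d$ be the torus, with the quotient sup metric and uniform law $\mathsf U$. Let $(P_y)_{y\ge0}$ be a measurable family of laws on $\mathbb T$ that converges in total variation to $P_\infty$. Draw $Y$ from the standard exponential law, $U$ from $P_Y$, and $D_p$ independently and uniformly from $[0,1)$. Put
$$
D_j=(D_p+U_j)\bmod1\quad(j\le d),\qquad X^{(j)}=Y+D_j\quad(j\le p).
$$

**Lemma 4** (Embedding). *The margins of $X$ do not depend on the family. Its angular measure $H$ depends only on $P_\infty$ and is supported in a fixed compact subset of the open simplex. Moreover:*

*(i) For some $C=C(p)$ and all $r\ge C$,*
$$
\|H_r-H\|\le C\sup_{y\ge\log(r/C)}\|P_y-P_\infty\| .
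$$
*In particular, Assumption 1 holds with $B=B_0(p,\rho)$ whenever $\|P_y-P_\infty\|\le e^{-\rho y}$ for all $y$.*

*(ii) For two families, $W_1(G,G')\ge W_1(P_\infty,P'_\infty)/\sqrt2$.*

**Proof.** Given $(Y,U)$, each $D_j$ is uniform. The margins are therefore fixed, and $\operatorname{pr}(X^{(j)}>x)=(e-1)e^{-x}$ for $x\ge1$.

Let $\Sigma=\sum_je^{D_j}/(e-1)$. If $Y\ge1$, then $R=e^Y\Sigma$ and $\Theta=\vartheta(D):=e^D/\|e^D\|_1$. If $Y<1$, then both $R$ and $e^Y\Sigma$ are at most $pe^2/(e-1)$. For larger $r$, it follows that
$$
r\operatorname{pr}(\Theta\in A,R>r)=r\int_0^\infty e^{-y}\operatorname{pr}_{P_y}\{\vartheta(D)\in A,\ e^y\Sigma>r\}\,dy .
$$
With $P_\infty$ in place of $P_y$, the right-hand side equals $pH(A)$, where
$$
H(A)=p^{-1}\,\mathbb E_{P_\infty}[\Sigma\,\mathbb 1\{\vartheta(D)\in A\}].
$$
Since $\Sigma$ is bounded, only $y\ge\log(r/C)$ contributes to the integral. Normalizing gives the inequality in (i). Bounded values of $r$ are covered by enlarging $B_0$.

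Finally, $U=(D_j-D_p\bmod1)_{j\le d}$ is a $\sqrt2$-Lipschitz function of $\mathcal A\{\vartheta(D)\}$. Since $\mathbb E(\Sigma\mid U)=p$, this function maps $G$ to $P_\infty$. This proves (ii). ∎

From now on, we specify a vector by its family $(P_y)$. When further groups are needed, we use constant families of Dirac masses at fixed distinct points, and call them *padding groups*. Every other limit law below either has density at most 2 or dominates $\mathsf U/2$. The padding groups are therefore at distance at least $c$ from these laws and from each other.

For $0<\epsilon\le1$, let $\mathsf U^\epsilon$ have density $1+\epsilon\cos(2\pi u_1)$. Then
$$
\|\mathsf U^\epsilon-\mathsf U\|\le\epsilon,\qquad W_1(\mathsf U^\epsilon,\mathsf U)\ge\epsilon/(4\pi),\qquad\chi^2(\mathsf U^\epsilon,\mathsf U)=\epsilon^2/2. \tag{S6}
$$

## S3 Lower bounds on the separation

**Proof of Theorem 2(i).** Put $\epsilon=(\log n/T)^\beta$, and define $y_0$ by $e^{-\rho y_0}=\epsilon$. Group 1 has $P_y=\mathsf U$ for all $y$. Group 2 has $P_y=\mathsf U$ for $y<y_0$ and $P_y=\mathsf U^\epsilon$ for $y\ge y_0$. Add $K-2$ padding groups, and take all vectors independent. By Lemma 4 and (S6), Assumption 1 holds and the separation is at least $c\epsilon$.

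Assign $\lceil\alpha n\rceil$ vectors to each group. At least $n/4$ vectors remain. Under $Q_0$, all of these belong to group 1. Under $Q_i$, the remaining vector $i$ is moved to group 2. Then
$$
1+\chi^2(Q_i,Q_0)\le\exp(Te^{-y_0}\epsilon^2/2)=\sqrt n .
$$

Let $E_i$ be the event that a given procedure returns the partition of $Q_i$. If the procedure succeeds under $Q_0$ with probability at least $3/4$, then $Q_0(E_i)\le1/n$ for some $i$. By the Cauchy–Schwarz inequality, $Q_i(E_i)\le n^{-1/4}<3/4$. ∎

Part (ii) uses priors with matching moments, a method due to Lepski et al. (1999) and developed for discrete distributions by Valiant (2011) and Wu and Yang (2016). The new feature is that moments are matched jointly over all radial levels, while the limits keep two different patterns of equality.

Fix integers $J,L\ge1$, and put $b=6L^2$ and $\tau=1/\{32b(J+1)\}$. There are three *labels* $x\in\{1,2,3\}$ and $J+1$ *levels* $j\in\{0,\dots,J\}$. Under hypothesis $\omega=0$, the labels form the classes $\{1,3\}$ and $\{2\}$. Under $\omega=1$, they form the classes $\{1\}$ and $\{2,3\}$.

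A *type* consists of a stage $q\in\{-1,0,\dots,J\}$, an array $\lambda=(\lambda_{x,j})\in[0,1]^{3(J+1)}$ and a vector $v\in[0,\tau2^q]^3$, such that
$$
\lambda_{x,j}=2^{-j}v_x\qquad\text{for all }j>q .
$$
It is *$\omega$-admissible* if $v$ is constant on the classes of hypothesis $\omega$. A type will describe an atom: $\lambda_{x,j}$ is its expected count for label $x$ at level $j$, and $v_x$ is proportional to its limiting mass.

**Lemma 5** (Moment matching across thresholds). *For each $N>0$, there are finite measures $\Pi^0$ and $\Pi^1$, with $\Pi^\omega$ concentrated on $\omega$-admissible types, such that:*

*(i) at stage $-1$, $\Pi^\omega$ consists of a mass $N$ at $v=(\tau/2)\mathbb 1_\Gamma$ for each of its two classes $\Gamma$;*

*(ii) the mass of stage $q$ is at most $2N4^{-q}$;*

*(iii) $\int\varphi(\lambda)\,d\Pi^0=\int\varphi(\lambda)\,d\Pi^1$ for every polynomial $\varphi$ of degree at most $L$.*

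**Proof.** Let $\mathcal Q_q$ be the space of polynomials of degree at most $L$ in the coordinates of levels $0,\dots,q$, with the sup norm on the unit cube. The space $\mathcal Q_{-1}$ consists of the constants. We add the stages one at a time, so that after stage $q$ the following hold for all $\varphi\in\mathcal Q_q$:

- (a) $\int\varphi\,d\Pi^\omega$ does not depend on $\omega$;
- (b) $\int v_x\varphi\,d\Pi^\omega$ depends neither on $\omega$ nor on $x$.

The measures in (i) satisfy both conditions for $q=-1$.

Suppose that the stages before $q$ have been constructed. Let $m_{q'}$ be the larger of the two masses of stage $q'$, and put $W=\sum_{q'<q}4^{q'}m_{q'}$.

*Step 1: Expansion in the new level.* For a type of stage $q'<q$, the coordinates of level $q$ are $2^{-q}v_x\le\tau2^{q'-q}$. Expand $\varphi\in\mathcal Q_q$ in these three coordinates around zero:
$$
\varphi=\varphi_0+2^{-q}\sum_{x=1}^3v_x\varphi_x+\mathrm{rem},\qquad\varphi_0,\varphi_x\in\mathcal Q_{q-1}.
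$$
Markov's inequality for polynomials bounds each partial derivative on the cube by $2L^2$ times the sup norm. Therefore
$$
|\varphi-\varphi_0|\le b\tau2^{q'-q}\|\varphi\|_\infty,\qquad|\mathrm{rem}|\le b^2\tau^24^{q'-q}\|\varphi\|_\infty. \tag{S7}
$$

*Step 2: Restoring (b).* For a class $\Gamma$ of hypothesis $\omega$, let $v_\Gamma$ be the common value of $v$ on $\Gamma$. By (S7), the linear functional
$$
\varphi\mapsto\int v_\Gamma(\varphi-\varphi_0)\,d\Pi^\omega
$$
on $\mathcal Q_q$ has norm at most $b\tau^22^{-q}W$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\sigma_{\omega,\Gamma}$ on $[0,1]^{3(q+1)}$ with the same norm. Let $\sigma$ be the sum of the four measures $|\sigma_{\omega,\Gamma}|$.

For each class $\Gamma$, add to $\Pi^\omega$ types of stage $q$ with $v=\tau2^q\mathbb 1_\Gamma$. Their coordinates of levels $0,\dots,q$ are distributed according to the positive measure
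$$
(\sigma-\sigma_{\omega,\Gamma})/(\tau2^q).
$$
The new value of $\int v_x\varphi\,d\Pi^\omega$ is the old value of $\int v_x\varphi_0\,d\Pi^\omega$ plus $\sigma\varphi$. So (b) holds on $\mathcal Q_q$. The mass added to each measure is at most $10b\tau4^{-q}W$.

*Step 3: Restoring (a).* Consider the functional $\varphi\mapsto\int\varphi\,d(\Pi^0-\Pi^1)$ on $\mathcal Q_q$. On the earlier stages, the constant and linear terms of Step 1 cancel, by (a) and (b) for $q-1$. By (S7) and Step 2, its norm is at most
$$
(2b^2\tau^2+20b\tau)4^{-q}W\le22b\tau4^{-q}W .
$$
Represent it by a signed measure of the same norm. Add the negative part of that measure to $\Pi^0$ and the positive part to $\Pi^1$, as types of stage $q$ with $v=0$. This gives (a) and leaves (b) unchanged.

*Step 4: The masses.* We have shown that $4^qm_q\le32b\tau W=W/(J+1)$. The initial value of $W$ is $N/2$, so after $J+1$ steps it is at most $eN/2<2N$. This proves (ii). Condition (a) for $q=J$ is (iii). ∎

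**Proof of Theorem 2(ii).** If $d\le2$ or $n_*>T^d$, the claim follows from part (i). Otherwise, apply Lemma 5 with
$$
N=n_*T,\qquad J=\lceil\log_2(300N)\rceil,\qquad L=40(J+1).
$$
Then $J$ has order $\log T$, and $\tau$ has order $J^{-3}$.

*Step 1: The priors.* Under hypothesis $\omega$, draw a Poisson process of types and locations $u\in\mathbb T$, with intensity $\Pi^\omega\otimes\mathsf U$. Summing over its points, put
$$
A_{x,j}=\frac{2^j}{J^2N}\sum\lambda_{x,j}\delta_u\quad(j\le J),\qquad A_{x,\infty}=\frac1{J^2N}\sum v_x\delta_u,
$$
and let $A_{x,j}=A_{x,\infty}$ for $j>J$. Let $P_{x,j}$ be $\mathsf U+A_{x,j}$ normalized to a probability measure, also for $j=\infty$. A vector with label $x$ uses the family $P_y=P_{x,j}$, where $j=\lfloor y/\log2\rfloor$ is the level of $y$.

Give label 3 to vector $n$. Divide the other vectors among label 1, label 2 and $K-2$ padding groups, with at least $\alpha n$ in each. In the independent model, all vectors are independent given the Poisson process. In the unrestricted model, vectors with the same label are identical copies. In both cases, each label has at most $N$ independent observations.

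By admissibility, $P_{3,\infty}=P_{1,\infty}$ if $\omega=0$, and $P_{3,\infty}=P_{2,\infty}$ if $\omega=1$.

*Step 2: The bias condition.* By Lemma 5(ii), Markov's inequality and a union bound, with probability $1-O(1/J)$ there are at most $J^2N4^{-q}/16$ points of stage $q$, for every $q$. On this event $\|A_{x,\infty}\|\le1$.

Points of stage $q<j$ contribute equally to $A_{x,j}$ and $A_{x,\infty}$. For a point of stage $q\ge j$, the two contributions differ by at most $2^q/(J^2N)$. Hence
$$
\|P_{x,j}-P_{x,\infty}\|\le2\|A_{x,j}-A_{x,\infty}\|\le\frac18\sum_{q\ge j}2^{-q}=2^{-j-2}.
$$
It follows that $\|P_y-P_\infty\|\le e^{-y}\le e^{-\rho y}$. This is where $\rho\le1$ is used. Lemma 4 gives Assumption 1.

*Step 3: The separation.* Let $E$ be the set of locations of the points of stage $-1$ with $v_1>0$. All of them have $v_2=0$, and $N/2\le|E|\le2N$ with probability $1-o(1)$. Define $h$ by $(2h)^d=\tau/(J^3N)$, and put $f(u)=\{h-\operatorname{dist}(u,E)\}_+$. On the events considered so far,
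$$
P_{1,\infty}f\ge\frac{h\tau}{8J^2}.
$$
Given the types and $E$, the atoms of $P_{2,\infty}$ have fixed weights and uniform locations. The conditional mean of $P_{2,\infty}f$ is therefore
$$
\mathsf Uf\le2Nh(2h)^d=2h\tau/J^3 .
$$
By Markov's inequality, with probability $1-o(1)$,
$$
W_1(P_{1,\infty},P_{2,\infty})\ge\frac{h\tau}{16J^2}\ge cJ^{-5-6/d}N^{-1/d}\ge c(\log T)^{-7}N^{-1/d}.
$$
By Lemma 4, both priors give probability $1-o(1)$ to configurations satisfying Assumptions 1 and 2 with a separation of this order. The partitions under the two hypotheses differ in the group of vector $n$.

*Step 4: A Poisson experiment.* Suppose that, for each $x$ and each $j\le J$, we observe a Poisson process with intensity $J^2N2^{-j}(\mathsf U+A_{x,j})$, independently given the configuration. The contribution of $\mathsf U$ does not depend on $\omega$. Each atom produces an array $\xi$ of independent Poisson counts with means $\lambda$. The pairs $(\xi,u)$ thus form a Poisson process with intensity $\nu^\omega\otimes\mathsf U$, where
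$$
\nu^\omega(\xi)=\int e^{-\|\lambda\|_1}\frac{\lambda^\xi}{\xi!}\,d\Pi^\omega .
$$
By coupling, the total variation distance between the laws of these two processes is at most $\|\nu^0-\nu^1\|$.

Expand the exponential. Summed over $\xi$, the absolute values of the terms of degree $k$ in $\lambda$ equal $(2\|\lambda\|_1)^k/k!$. The terms of degree at most $L$ cancel by Lemma 5(iii). Each $\Pi^\omega$ has mass at most $11N$, so
$$
\|\nu^0-\nu^1\|\le22N\sum_{k>L}\frac{\{6(J+1)\}^k}{k!}\le22N2^{-L}=o(1).
$$

*Step 5: Return to the original experiment.* Generate the variables $Y$ of the at most $3N$ labelled observations. Their law does not depend on the configuration, and level $j$ has probability $2^{-j-1}$. Three facts hold.

- With probability at least $1-1/200$, no level exceeds $J$.
- By Markov's inequality, with probability $1-O(1/J)$, every pair $(x,j)$ with $j\le J$ occurs at most $J^2N2^{-j-1}$ times.
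- Since $J^2N2^{-j}\ge J^2/600$, Chebyshev's inequality shows that, with probability $1-O(1/J)$, every process of Step 4 has at least that many points.

Given the configuration and their number, the points of process $(x,j)$ in random order are independent draws from $P_{x,j}$. Use them as the variables $U$, and generate the variables $D_p$ and the padding groups independently. This randomization does not depend on $\omega$, and it reproduces the original data outside an event of probability $1/200+o(1)$.

The laws of the data under the two priors are therefore within total variation distance $1/100+o(1)$. The two average error probabilities of any procedure sum to at least $0.99-o(1)$. By Steps 2 and 3, its error probability exceeds $1/4$ at some configuration satisfying the assumptions. ∎

## S4 Faster recovery when the bias exponent exceeds one

We use Theorem 2.2 of Canonne et al. (2022). Let $\pi,\pi'$ be unknown laws on $Q$ points, let $0<\epsilon_2\le1$, and let $\epsilon_1\le c_1\epsilon_2$, where $c_1\in(0,1)$ is an absolute constant. Their test distinguishes $\|\pi-\pi'\|\le\epsilon_1$ from $\|\pi-\pi'\|\ge\epsilon_2$ with probability at least $4/5$, using
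$$
O\Big(\frac{Q\epsilon_1^2}{\epsilon_2^4}+\frac{Q\epsilon_1}{\epsilon_2^2}+\frac{Q^{1/2}}{\epsilon_2^2}+\frac{Q^{2/3}}{\epsilon_2^{4/3}}\Big) \tag{S8}
$$
independent draws from each law.

**Proof of Theorem 3.** Let $\gamma>0$ be small, and put $\varepsilon=\gamma^3$ and $\Delta=T^{-1/d-\varepsilon}$. Since $1/d<\beta$, we may assume that $1/d+\varepsilon<\beta$, so Lemma 1 applies. We condition on a first part belonging to $\Omega$. Below, $\lesssim$ hides constants and powers of $\log T$.

*Step 1: Reduction to discrete tests.* Fix two vectors $i,l$, a scale $h\in\mathcal H$ with $h\ge\delta/2$, and $r\in\mathcal R$. Use the second part of the data for $i$ and the third part for $l$. Retain each observation with probability $w(\widehat R/r)$. With probability at least $1-2e^{-ck_r}$, this gives at least $k_r/8$ independent draws from each of $\widetilde G_{i,r}$ and $\widetilde G_{l,r}$.

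Replace a draw $a$ by $z\in\mathcal Z_h$ with probability $\Lambda(a/h-z)$, and by an extra symbol with the remaining probability. Put
$$
x=h/\delta,\qquad\epsilon_2=1/(2x),\qquad\epsilon_1=C\{r^{-\rho}+s(r)/h\}.
$$
The number of symbols is $Q\lesssim x^{-d}T^{1+d\varepsilon}$. By Lemma 2, the two discrete laws are within $\epsilon_1$ if $i$ and $l$ belong to the same group. Otherwise, by Lemmas 1 and 2, they are at least $2\epsilon_2-\epsilon_1$ apart at some scale $h$.

*Step 2: Coarse scales.* If $x>T^{\gamma^2}$, take $r$ of order $(C'x)^{1/\rho}$ with $C'$ large. The bound (S5) gives $s(r)/\delta\to0$, so $r\in\mathcal R$ and $\epsilon_1\le c_1\epsilon_2$. The sample size (S8) is $O(Qx^2)$, and
$$
Qx^2/k_r\lesssim x^{2+1/\rho-d}\,T^{d\varepsilon}\le T^{d\gamma^3-(d-2-1/\rho)\gamma^2}.
$$

*Step 3: Fine scales.* If $x\le T^{\gamma^2}$, take $r$ of order $T^\gamma$. Since $d\ge3$, for small $\gamma$ we have
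$$
s(r)/h\lesssim T^{-(1-\gamma)/2+1/d+\varepsilon}\le T^{-\gamma\rho}.
$$
Thus $\epsilon_1/\epsilon_2^2\lesssim T^{2\gamma^2-\gamma\rho}$, which tends to zero. The ratio of (S8) to $k_r$ is
$$
\lesssim T^{-(\rho-1)\gamma+O(\gamma^2)}+T^{-1/3+O(\gamma)}.
$$

*Step 4: Conclusion.* For small $\gamma$, the ratios in Steps 2 and 3 are bounded by a negative power of $T$. We can therefore run each test on $\lceil\log T\rceil$ disjoint batches and take a majority vote, which has error probability at most $T^{-c}$. Place $i$ and $l$ together if the tests at all scales accept closeness. There are $O(\log T)$ votes in total, so this recovers $\mathcal P$ with probability tending to one, uniformly over the configurations. ∎

## S5 Selection of the number of groups

The argument for part (ii) follows the non-adaptation argument of Low (1997). The one for part (iii) is a diagonal construction of the kind used in the theory of discernible hypotheses (Dembo and Peres 1994).

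**Proof of Theorem 4.**

*(i)* The quantity $\eta$ in (S4) can be computed from $p$, $\rho$, $B$, $n$ and $T$. Stop as soon as no gap exceeds $2\eta$. On the good event of Theorem 1, a block equal to one true group has no such gap, whereas a union of several groups has one. The procedure therefore stops exactly at $\mathcal P$.

*(ii)* Put $\epsilon=(n_*T)^{-\beta_0}$, and define $y_0$ by $e^{-\rho_0y_0}=\epsilon$. Divide the vectors into $K+1$ blocks of size at least $\alpha n$. The first block has $P_y=\mathsf U$ for all $y$, and the next $K-1$ blocks are padding groups.

The last block has $P_y=\mathsf U^\epsilon$ for $y<y_0$. For $y\ge y_0$, it has $P_y=\mathsf U$ in the first configuration and $P_y=\mathsf U^\epsilon$ in the second. Its members are identical copies in the unrestricted model; otherwise all vectors are independent.

By Lemma 4 and (S6), the two configurations have the stated properties. The $\chi^2$ divergence of the second from the first is at most
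$$
\exp(n_*Te^{-y_0}\epsilon^2/2)-1=\sqrt e-1<1 .
$$
Their total variation distance is thus less than $1/2$, which proves the claim.

*(iii)* Suppose that $\widehat K$ is consistent at all the configurations considered. Let the first $n-1$ vectors form one group with $P_y=\mathsf U$ and $K-1$ padding groups. We construct the family of vector $n$ on successive intervals $[y_q,y_{q+1})$, starting from $y_1=0$.

Suppose that it has been defined on $[0,y_q)$. Extend it provisionally by $\mathsf U^{1/q}$ on $[y_q,\infty)$. This configuration has $K+1$ groups. Hence there is a sample size $T_q\ge q$ at which $\operatorname{pr}(\widehat K=K+1)\ge0.9$. Choose $y_{q+1}\ge y_q+1$ with $T_qe^{-y_{q+1}}\le0.1$, and keep $P_y=\mathsf U^{1/q}$ on $[y_q,y_{q+1})$.

The final family converges to $\mathsf U$ in total variation. By Lemma 4, the final configuration belongs to the class and has $K$ groups. At sample size $T_q$, its data can be coupled to equal those of the $q$th provisional configuration with probability at least $0.9$. Thus $\operatorname{pr}(\widehat K=K+1)\ge0.8$ at every $T_q$, which contradicts consistency. ∎
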